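# CONJUGATE DUALITY WITH NONLINEAR PRICES IN NONCONVEX STOCHASTIC CONTROLS WITH DELAY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We enlarge the conjugate dual of a control problem for an affine stochastic differential equation with delay by allowing nonlinear prices on past controls. This gives a sufficient maximum principle which assumes no convexity of the costs or of the control set, and which contains that of Wang, Hodge and Le. If the diffusion coefficient is uncontrolled, the control set is a compact lattice and the costs are differentiable in the state and satisfy an order (submodularity) condition, then there is no duality gap, both problems have solutions, and the principle is necessary as well as sufficient for global optimality. After a change of control variable, this covers every scalar nonlinear equation with additive control and noise, quadratic control cost, and drift and state costs with bounded first and second derivatives, provided that the delay is below an explicit bound. The coefficients may be random and the noise may be degenerate.

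*Keywords:* Anticipated backward stochastic differential equation; conjugate convex function; global optimality; stochastic delay differential equation; stochastic maximum principle; submodular function

2020 Mathematics Subject Classification: Primary 93E20; Secondary 49N15; 90C26

## 1. Introduction

Control problems with delay arise in models of investment, advertising and resource management, where a decision keeps acting on the system after it has been taken. Such problems are often not convex: returns may increase with scale, or the decision may be discrete. A control which maximizes the Hamiltonian then need not be optimal. Dynamic programming can settle optimality in principle, but for a stochastic delay differential equation (SDDE) it takes place on a space of paths.

The stochastic maximum principle avoids that space by means of an adjoint process, which solves an anticipated backward stochastic differential equation (BSDE) in the sense of Peng and Yang [19]. Sufficient principles were given in [6] and [18], and recently for infinite delays in [7] and for evolution equations with jumps in [15]. In our sign convention, all of them assume a concave Hamiltonian and a convex terminal cost. For nonconvex control sets, [17] gives necessary conditions. Exact descriptions of nonconvex problems are known in other forms. Some use test functions on the whole state or path space, or pathwise control problems; see [3], [11] and [13]. Others use a change of measure, and require the control to act through the noise; see [14].

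Conjugate duality was developed for deterministic control by Rockafellar [20], for stochastic control by Bismut [4], and for deterministic problems with delay by Tsoutsinos and Vinter [24]. Wang, Hodge and Le [25] treated stochastic convex problems with delay. They characterized the primal–dual pairs at which the duality gap vanishes, and deduced sufficient maximum principles [25, Theorems 3.2, 4.2 and 5.3]. In these principles the Hamiltonian is concave for every value of the adjoint variables, which forces the dynamics to be affine and the costs to be convex.

In this paper we keep the affine dynamics and remove the convexity. Write $Y(t)=(X(t),X(t-\delta))$ for the present and delayed states. The new dual variable is a price $\varphi(t,s,u)$, charged at time $t$ for having used the control $u$ at an earlier time $s$. By conjugation it determines a convex function $\rho(t,y)$ of the state, and by conditional expectation a function $\Pi(t,u)$ of the control. For a candidate $(\bar Y,\bar u)$, with the usual adjoint process and Hamiltonian $\mathcal H$, our condition is
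$$
\mathcal H(t,y,u)-\mathcal H(t,\bar Y,\bar u)-\langle\nabla\mathcal H(t,\bar Y,\bar u),y-\bar Y\rangle\le\rho(t,y)-\Pi(t,u),\tag{1.1}
$$
together with its analogue at the terminal time, for some price $\varphi\ge0$ which vanishes along $\bar u$. Thus a failure of concavity at one time may be paid for by the strictness of the maximum at earlier times. Once $\varphi$ is given, (1.1) is a pointwise inequality in finitely many variables. We prove the following.

1. Condition (1.1) is sufficient for global optimality. The principles of [25] follow on taking $\varphi=0$.
2. If the diffusion coefficient is uncontrolled and the order condition of Hypothesis 3.2 holds, then (1.1) is also necessary, the duality gap is zero, and both problems have solutions. This includes cooperative systems with increasing returns, in any dimension and for any delay.
3. Scalar nonlinear equations with additive control and noise, quadratic control cost, and bounded first and second derivatives of the drift and state costs can be brought into this class when the delay is short. No convexity or sign condition is needed. For affine drift, the bound on the delay does not depend on the horizon.
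4. For a class of concave quadratic costs, the order condition, up to a change of sign of the control, is necessary for the gap to vanish.

Necessity is not proved for controlled diffusion coefficients, and item 4 shows that it fails for general nonconvex costs.

Several of the ideas used have earlier sources. The proof of exactness adapts the greedy construction and the sorting argument of submodular minimization, due to Edmonds [10] and Lovász [16] and extended to continuous variables by Bach [2]. The lattice arguments go back to Topkis [23]; see [9] for their use in stochastic control. Exact duals of scalar nonconvex variational problems without noise or delay appear in [5]. The prices are nonlinear relatives of the multipliers for nonanticipativity in [8], and for quadratic costs our result is analogous to Schur's test for positive kernels and its converse [12]. The change of variable in item 3 is suggested by the exponential ordering of Smith and Thieme [22]. To our knowledge, the resulting dual for controlled SDDEs and the necessary and sufficient principle (1.1) are new.

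Section 2 describes the problem. In Section 3 we construct the dual and prove that it is exact. Section 4 contains the maximum principle, the reformulation of nonlinear problems and the converse result. Section 5 adds an exponential moving average delay.

## 2. A stochastic optimal control problem with discrete delay

Fix $T>0$ and $\delta\in(0,T)$. Let $B=(B_1,\dots,B_m)$ be a standard Brownian motion on a complete probability space, let $\{\mathcal F(t)\}$ be its augmented filtration, and let $\mathcal P$ be the progressive $\sigma$-field on $\Omega\times[0,T]$. Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Unless stated otherwise, 'a.e.' refers to $\mathrm d\mathbb P\otimes\mathrm d\nu$. We usually suppress $\omega$. Inequalities between vectors, and the operations $\vee$ and $\wedge$, are understood coordinatewise.

Let $\mathbb U\subset\mathbb R^r$ be a nonempty Borel set, and let $\mathcal U$ be the set of progressively measurable $\mathbb U$-valued processes. For $u\in\mathcal U$, the $\mathbb R^n$-valued state process solves
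$$
\mathrm dX(t)=\{A_0Y+D_0u+b_0\}(t)\,\mathrm dt+\sum_{j=1}^m\{A_jY+D_ju+b_j\}(t)\,\mathrm dB_j(t),\tag{2.1}
$$
where $Y(t)=Y^u(t)=(X(t),X(t-\delta))\in\mathbb R^{2n}$, and $X=x_0$ on $[-\delta,0]$ for a given deterministic continuous function $x_0$.

**Assumption 2.1.** *The matrices $A_j,D_j$ and the vectors $b_j$, $0\le j\le m$, are bounded and progressively measurable, and $D_j(t)u$ is bounded on $\Omega\times[0,T]\times\mathbb U$.*

The running cost is $G(t,y,u)$ for $t<T$, and the terminal cost is $g(x)$. To treat them together, we put $G(T,y,u)=g(x)$ for $y=(x,x')$. The cost functional is then
$$
J(u)=\mathbb E\int_{[0,T]}G(t,Y^u(t),u(t))\,\nu(\mathrm dt).
$$

**Assumption 2.2.** *The function $G$ is $\mathcal P$-measurable in $(\omega,t)$ and continuous in $(y,u)$. Moreover, $|G(t,y,u)|\le\tau(t)+C|y|^2$ for a constant $C$ and a $\mathrm d\mathbb P\otimes\mathrm d\nu$-integrable process $\tau$.*

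Both assumptions are in force whenever we consider (2.1). They imply that (2.1) has a unique solution, with moments of all orders, and that $J$ is finite.

**Definition 2.1.** The primal problem is to find $\bar u\in\mathcal U$ realizing $\inf_{u\in\mathcal U}J(u)$. Such a $\bar u$ is called an optimal control.

We need the response of the state to the control. Let $R(t,s)$ be the $n\times n$ fundamental matrix: $R(t,s)=0$ for $t<s$ and, for $t\ge s$,
$$
R(t,s)=I+\int_s^tA_0(\theta)\hat R(\theta,s)\,\mathrm d\theta+\sum_{j=1}^m\int_s^tA_j(\theta)\hat R(\theta,s)\,\mathrm dB_j(\theta),\qquad
\hat R(t,s)=\begin{pmatrix}R(t,s)\\R(t-\delta,s)\end{pmatrix}.
$$
We take a version which is $\mathcal P\otimes\mathcal B([0,T])$-measurable. Its moments of every order are bounded in $(t,s)$. Put $k(t,s)=\hat R(t,s)D_0(s)$, with columns $k_1,\dots,k_r$. Let $\xi$ be the process $Y$ obtained by deleting all the terms $D_ju$ from (2.1). For a function $w$ on $[0,t]$, write
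$$
Y(t,w)=\xi(t)+\int_0^tk(t,s)w(s)\,\mathrm ds.\tag{2.2}
$$

**Proposition 2.1.** *If $D_1=\dots=D_m=0$, then $Y^u(t)=Y(t,u)$ a.e. for every $u\in\mathcal U$.*

*Proof.* Multiply the equation for $R(t,s)$ on the right by $D_0(s)u(s)$. This factor is $\mathcal F(s)$-measurable, so it may be taken inside the stochastic integrals. Integrate over $s$ and use the stochastic Fubini theorem. We find that $\int_0^tR(t,s)D_0(s)u(s)\,\mathrm ds$ solves (2.1) with zero initial path and all $b_j=0$. Linearity and uniqueness give the result. □

We fix a linear subspace $\mathbb S\subset\mathbb R^{2n}$ such that $Y^u(t)-Y(t,u)$ is orthogonal to $\mathbb S$ a.e., for every $u\in\mathcal U$. The choice $\mathbb S=\{0\}$ is always possible. When $D_1=\dots=D_m=0$, we take $\mathbb S=\mathbb R^{2n}$.

## 3. The dual problem and conditions for optimality

### 3.1. Prices and conjugate convex functions

Let $C_b(\mathbb U)$ be the space of bounded continuous functions on $\mathbb U$, with the supremum norm.

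**Definition 3.1.** A *price* is a $C_b(\mathbb U)$-valued function $\varphi(t,s,\cdot)$ of $(\omega,t,s)$ which vanishes for $s\ge t$, is $\mathcal P\otimes\mathcal B([0,T])$-measurable, and is Bochner integrable with respect to $\mathrm d\mathbb P\otimes\mathrm d\nu\otimes\mathrm ds$.

With a price we associate
$$
\Pi(s,\cdot)=\mathbb E\Big[\int_{(s,T]}\varphi(t,s,\cdot)\,\nu(\mathrm dt)\Bigm|\mathcal F(s)\Big],\qquad\Pi(T,\cdot)=0,
$$
and
$$
\rho(t,y)=\sup_{p\in\mathbb S}\Big\{\langle p,y-\xi(t)\rangle-\int_0^t\sup_{u\in\mathbb U}\{\langle p,k(t,s)u\rangle-\varphi(t,s,u)\}\,\mathrm ds\Big\}.\tag{3.1}
$$
Precisely, $\Pi$ is the $C_b(\mathbb U)$-valued conditional expectation given $\mathcal P$ under $\mathrm d\mathbb P\otimes\mathrm ds$. For every $u\in\mathcal U$,
$$
\mathbb E\int\Pi(t,u(t))\,\nu(\mathrm dt)=\mathbb E\int\!\!\int_0^t\varphi(t,s,u(s))\,\mathrm ds\,\nu(\mathrm dt).\tag{3.2}
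$$
This is immediate when $\varphi$ takes finitely many values in $C_b(\mathbb U)$, and follows in general by approximation. Note also that $u(s)\mathbf 1_{\{s<t\}}$ is $\mathcal P\otimes\mathcal B([0,T])$-measurable, since $\{s<t\}$ is the union over rational $q$ of the sets $\{s\le q<t\}$.

The function $\rho$ is the conjugate of a normal integrand, so it is a convex normal integrand. We use without further comment that partial infima of normal integrands are measurable, and that minimizers can be selected measurably when they exist; see [21, Theorems 14.37 and 14.50].

**Lemma 3.1.** (i) *For every $u\in\mathcal U$, a.e.,*
$$
\int_0^t\inf_{\mathbb U}\varphi(t,s,\cdot)\,\mathrm ds\le\inf_y\rho(t,y),\qquad\rho(t,Y^u(t))\le\int_0^t\varphi(t,s,u(s))\,\mathrm ds.
$$

(ii) *If $\mathbb S=\mathbb R^{2n}$ and $\mathbb U$ is compact, then a.e., for all $y$,*
$$
\rho(t,y)=\min\Big\{\int_0^t\varphi(t,s,w(s))\,\mathrm ds:\ w\colon[0,t]\to\mathbb U\text{ measurable},\ Y(t,w)=y\Big\},\tag{3.3}
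$$
*where $\min\varnothing=\infty$.*

*Proof.* (i) For the first inequality take $p=0$ in (3.1). For the second, bound the inner supremum below by its value at $u(s)$, and use $\langle p,Y^u(t)\rangle=\langle p,Y(t,u)\rangle$ for $p\in\mathbb S$.

(ii) We use Aumann's theorem [1]: the integrals of the measurable selections of a measurable, integrably bounded map from an interval into the nonempty compact subsets of a Euclidean space form a compact convex set. Fix $(\omega,t)$ and apply this to
$$
s\mapsto\{(k(t,s)u,\varphi(t,s,u)):u\in\mathbb U\}.
$$
Every selection comes from a measurable $w$, by [21, Theorem 14.16]. Hence the minimum in (3.3) is attained when finite, and defines a proper lower semicontinuous convex function of $y$. Maximizing pointwise in $s$ shows that its conjugate is
$$
p\mapsto\langle p,\xi(t)\rangle+\int_0^t\max_{u\in\mathbb U}\{\langle p,k(t,s)u\rangle-\varphi(t,s,u)\}\,\mathrm ds.
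$$
Conjugating again gives (3.3). □

### 3.2. The dual problem

A *multiplier* is a progressively measurable process $Q=(Q_1,Q_2)$ with values in $\mathbb R^{2n}$, square integrable for $\mathrm d\mathbb P\otimes\mathrm d\nu$, such that $Q_2(T)=0$. Its adjoint process is the unique square integrable solution $(P,H_1,\dots,H_m)$ of the linear anticipated BSDE (see [19])
$$
\begin{aligned}
\mathrm dP(t)&=-\big\{\Theta_1(t)+\mathbb E[\Theta_2(t+\delta)\mathbf 1_{[0,T-\delta]}(t)\mid\mathcal F(t)]\big\}\,\mathrm dt+\sum_{j=1}^mH_j(t)\,\mathrm dB_j(t),\\
P(T)&=-Q_1(T),
\end{aligned}\tag{3.4}
$$
where $(\Theta_1,\Theta_2)=A_0^\top P+\sum_{j=1}^mA_j^\top H_j-Q$. Put
$$
\ell(t,u)=\langle P(t),D_0(t)u\rangle+\sum_{j=1}^m\langle H_j(t),D_j(t)u\rangle\quad(t<T),\qquad\ell(T,u)=0.
$$
Apply the Itô formula to the inner product of $P$ with the first $n$ coordinates of $Y^u-\xi$. After a shift of time by $\delta$ in the anticipated term, the terms containing the $A_j$ cancel, and we obtain
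$$
\mathbb E\int\{\langle Q(t),Y^u(t)-\xi(t)\rangle+\ell(t,u(t))\}\,\nu(\mathrm dt)=0,\qquad u\in\mathcal U.\tag{3.5}
$$

For a multiplier $Q$ and a price $\varphi$, define
$$
\Gamma(t,y,u)=\langle Q(t),y-\xi(t)\rangle+\ell(t,u)+\Pi(t,u)-\rho(t,y)-G(t,y,u)
$$
and
$$
\Psi(Q,\varphi)=\mathbb E\int\sup_{y\in\mathbb R^{2n},\,u\in\mathbb U}\Gamma(t,y,u)\,\nu(\mathrm dt).\tag{3.6}
$$
By Lemma 3.1(i), $\Gamma(t,Y^u(t),u(t))$ is integrable for each $u\in\mathcal U$, so $\Psi$ takes values in $(-\infty,\infty]$. The expression maximized in (3.1) is jointly concave in $(p,\varphi)$. Hence $\rho$ is concave in $\varphi$, and $\Psi$ is convex.

**Definition 3.2.** The dual problem is to minimize $\Psi$ over all multipliers and prices. The duality gap is $\inf J+\inf\Psi$.

If $\rho$ and $\Pi$ are omitted, then (3.6) becomes, after an application of the Itô formula to the terms in $\xi$, the dual function [25, (3.10)] of this control problem evaluated at $(P,-\Theta_2)$. Since $\varphi=0$ gives $\Pi=0$ and $\rho\ge0$, the lower bound $-\Ps i(Q,0)$ is at least as good as the one given by that function. The counterpart of [25, Theorem 3.2] is as follows.

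**Theorem 3.1.** *For every $\bar u\in\mathcal U$, multiplier $Q$ and price $\varphi$, we have $J(\bar u)+\Psi(Q,\varphi)\ge0$. With $\bar Y=Y^{\bar u}$, the following are equivalent.*

(i) *$J(\bar u)+\Psi(Q,\varphi)=0$.*

(ii) *The control $\bar u$ is optimal, $(Q,\varphi)$ solves the dual problem, and the duality gap is zero.*

(iii) *A.e., $(\bar Y(t),\bar u(t))$ maximizes $\Gamma(t,\cdot,\cdot)$ and $\rho(t,\bar Y(t))=\int_0^t\varphi(t,s,\bar u(s))\,\mathrm ds$.*

*Proof.* By (3.2) and (3.5),
$$
\begin{aligned}
J(\bar u)+\Psi(Q,\varphi)={}&\mathbb E\int\Big\{\sup_{y,u}\Gamma(t,y,u)-\Gamma(t,\bar Y(t),\bar u(t))\Big\}\nu(\mathrm dt)\\
&+\mathbb E\int\Big\{\int_0^t\varphi(t,s,\bar u(s))\,\mathrm ds-\rho(t,\bar Y(t))\Big\}\nu(\mathrm dt).
\end{aligned}
$$
Both integrands are nonnegative, the second by Lemma 3.1(i). This gives the inequality and the equivalence of (i) and (iii). The equivalence of (i) and (ii) follows from the inequality. □

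### 3.3. Absence of a duality gap and existence of solutions

We now give conditions, not involving convexity, under which the statements of Theorem 3.1 do hold for some $\bar u$ and $(Q,\varphi)$. A function $F$ on a lattice is *submodular* if
$$
F(a\vee a')+F(a\wedge a')\le F(a)+F(a'),
$$
and *modular* if equality always holds.

**Hypothesis 3.1.** The function $G$ is continuously differentiable in $y$, and its gradient in $y$ satisfies $|\nabla G(t,y,u)|\le C(1+|y|)$.

**Hypothesis 3.2.** We have $D_1=\dots=D_m=0$. The set $\mathbb U$ is a compact subset of a cube $[-M,M]^r$ and is closed under $\vee$ and $\wedge$. With $\mathbb W$ denoting the set of measurable functions from $[0,T]$ to this cube, the following hold for a.e. $(\omega,t)$.

(a) For each $y$, the function $G(t,y,\cdot)$ is submodular on $\mathbb U$.

(b) If $w\le w'$ in $\mathbb W$ and $v\le v'$ in $\mathbb U$, then, for all $i$ and almost all $s<t$,
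$$
\langle\nabla G(t,Y(t,w'),v'),k_i(t,s)\rangle\le\langle\nabla G(t,Y(t,w),v),k_i(t,s)\rangle.\tag{3.7}
$$

Condition (b) says that the marginal cost at time $t$ of an earlier control does not increase when the controls increase. When $r=1$, any compact $\mathbb U$ is allowed and (a) is automatic.

**Theorem 3.2.** *Under Hypotheses 3.1 and 3.2, there exist $\bar u\in\mathcal U$ and a price $\varphi$ such that $J(\bar u)+\Psi(0,\varphi)=0$. Thus both problems have solutions and the duality gap is zero.*

We assume both hypotheses for the rest of this section, and write
$$
F_t(w,v)=G(t,Y(t,w),v),\qquad(w,v)\in\mathbb W\times\mathbb U.
$$
By Proposition 2.1, $J(u)=\mathbb E\int F_t(u,u(t))\,\nu(\mathrm dt)$.

**Lemma 3.2.** *A.e., $F_t$ is submodular on $\mathbb W\times\mathbb U$. In particular, $J$ is submodular on $\mathcal U$.*

*Proof.* Let $w\le w'$, $v\le v'$ and $h\ge0$, with $w,w',w+h,w'+h\in\mathbb W$. Integrating (3.7) along the segments in the direction $h$ gives
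$$
F_t(w'+h,v')-F_t(w',v')\le F_t(w+h,v)-F_t(w,v).\tag{3.8}
$$
Now let $(w,v)$ and $(w',v')$ be arbitrary. By (3.8) with increment $(w'-w)^+$,
$$
F_t(w\vee w',v\vee v')-F_t(w,v\vee v')\le F_t(w',v')-F_t(w\wedge w',v').
$$
By (a), and then by (3.8) with increment $(w-w')^+$,
$$
\begin{aligned}
F_t(w,v\vee v')-F_t(w,v)&\le F_t(w,v')-F_t(w,v\wedge v')\\
&\le F_t(w\wedge w',v')-F_t(w\wedge w',v\wedge v').
\end{aligned}
$$
Adding the two estimates gives the result. □

Next we specify a compact family of prices. The process
$$
\Lambda(t)=1+|\xi(t)|+M\sum_{i=1}^r\int_0^t|k_i(t,s)|\,\mathrm ds
$$
has bounded moments of every order, and $1+|Y(t,w)|\le\Lambda(t)$ for $w\in\mathbb W$. Let $\mathbb K$ be the set of $\mathbb R^r$-valued functions $\psi(t,s,a)$, $a\in[-M,M]$, which are measurable with respect to $\mathcal P$ and the Borel sets in $(s,a)$, and satisfy
$$
|\psi_i(t,s,a)|\le C\Lambda(t)|k_i(t,s)|\mathbf 1_{\{s<t\}}.
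$$
This is a bounded closed convex subset of $L^2(\mathrm d\mathbb P\otimes\mathrm d\nu\otimes\mathrm ds\otimes\mathrm da)$, so it is weakly compact. Each $\psi\in\mathbb K$ gives a price
$$
\varphi^\psi(t,s,u)=\sum_{i=1}^r\int_0^{u_i}\psi_i(t,s,a)\,\mathrm da,
$$
which is defined and modular on the whole cube. The main step is that a single such price can support any finite increasing family of controls.

**Lemma 3.3.** *Let $u^1\le\dots\le u^N$ belong to $\mathcal U$. There is a $\psi\in\mathbb K$ such that, a.e. and for each $l=1,\dots,N$, the path $u^l$ minimizes over $\mathbb W$ the function*
$$
\Phi_l(w)=F_t(w,u^l(t))+\int_0^t\varphi^\psi(t,s,w(s))\,\mathrm ds.
$$

*Proof.* Put $u^0=(-M,\dots,-M)$ and $u^{N+1}=(M,\dots,M)$. For $\alpha\in[0,N+1]$, let $w^\alpha$ be the piecewise linear interpolation in $\alpha$ with $w^l=u^l$ at the integers. Let $v^\alpha=u^{j}$, where $j=(\lfloor\alpha\rfloor\vee1)\wedge N$. For $|a|<M$ and $s<t$, define
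$$
q(t,\alpha)=\nabla G(t,Y(t,w^\alpha),v^\alpha(t)),\qquad\alpha_i(s,a)=\min\{\alpha:w_i^\alpha(s)\ge a\},
$$
$$
\psi_i(t,s,a)=-\langle q(t,\alpha_i(s,a)),k_i(t,s)\rangle.
$$
These functions have the required measurability, and $|q|\le C\Lambda$. Hence $\psi\in\mathbb K$.

Fix $(\omega,t)$, $l$ and $w\in\mathbb W$. Consider the two nondecreasing paths
$$
\gamma^\alpha=w^\alpha\wedge w\quad(l\le\alpha\le N+1),\qquad\gamma^\alpha=w^\alpha\vee(w\wedge u^l)\quad(0\le\alpha\le l).
$$
For either path and for fixed $(s,i)$, the map $\alpha\mapsto\gamma_i^\alpha(s)$ is piecewise linear. In the interior of any piece with positive slope, it equals $w_i^\alpha(s)$, and $\alpha_i(s,\gamma_i^\alpha(s))=\alpha$. Substitution in the integral defining $\varphi^\psi$, followed by Fubini's theorem, shows that $\Phi_l(\gamma^\alpha)$ is absolutely continuous in $\alpha$ and that
$$
\frac{\mathrm d}{\mathrm d\alpha}\Phi_l(\gamma^\alpha)=\sum_{i=1}^r\int_0^t\big\langle\nabla G(t,Y(t,\gamma^\alpha),u^l(t))-q(t,\alpha),k_i(t,s)\big\rangle\,\partial_\alpha\gamma_i^\alpha(s)\,\mathrm ds\tag{3.9}
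$$
for almost all $\alpha$.

The first path runs from $w\wedge u^l$ to $w$. Along it, $(\gamma^\alpha,u^l(t))\le(w^\alpha,v^\alpha(t))$, so (3.9) is nonnegative by (3.7).

The second path runs from $w\wedge u^l$ to $u^l$. Along it, $(\gamma^\alpha,u^l(t))\ge(w^\alpha,v^\alpha(t))$, so (3.9) is nonpositive.

Therefore $\Phi_l(u^l)\le\Phi_l(w\wedge u^l)\le\Phi_l(w)$. □

*Proof of Theorem 3.2.* Put $V=\inf J$. It is finite, since $|F_t|\le\tau(t)+C\Lambda(t)^2$.

*Step 1: an optimal control.* By Lemma 3.2 and $J(u\wedge u')\ge V$,
$$
J(u\vee u')-V\le(J(u)-V)+(J(u')-V).
$$
Choose $u^l\in\mathcal U$ with $J(u^l)\le V+2^{-l}$. Then $J(u^l\vee\dots\vee u^N)\le V+2^{1-l}$. Let $N\to\infty$ and then $l\to\infty$. The limits are monotone and stay in $\mathbb U$. By (2.2) and dominated convergence, $\bar u=\limsup_lu^l$ satisfies $J(\bar u)=V$.

*Step 2: a Lagrangian.* For $\psi\in\mathbb K$, let $\rho^\psi$ and $\Pi^\psi$ be associated with $\varphi^\psi$, and put
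$$
m^\psi(t,v)=\min_y\{G(t,y,v)+\rho^\psi(t,y)\}=\min_w\Big\{F_t(w,v)+\int_0^t\varphi^\psi(t,s,w(s))\,\mathrm ds\Big\}.\tag{3.10}
$$
The second minimum is over $\mathbb U$-valued $w$, and the equality follows from (3.3).

The first expression shows that $m^\psi$ is progressively measurable. It is also continuous in $v$, since $\rho^\psi(t,\cdot)$ has compact domain. The second expression shows that $m^\psi$ is concave in $\psi$. It also shows that $m^\psi$ is submodular in $v$: if $w,w'$ are minimizers for $v,v'$, use $w\vee w'$ and $w\wedge w'$ as competitors for $v\vee v'$ and $v\wedge v'$, and apply Lemma 3.2.

Define
$$
\mathcal L(\psi,u)=\mathbb E\int\Big\{m^\psi(t,u(t))-\int_0^t\varphi^\psi(t,s,u(s))\,\mathrm ds\Big\}\nu(\mathrm dt).
$$
Then $\mathcal L$ is submodular in $u$ and concave in $\psi$, and
$$
|\mathcal L(\psi,u)-\mathcal L(\psi',u)|\le2\sum_i\|\psi_i-\psi_i'\|_{L^1}.
$$
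Consequently, each $\mathcal L(\cdot,u)$ is bounded and weakly upper semicontinuous on $\mathbb K$.

*Step 3: averages of finitely many controls.* Let $u^1,\dots,u^N\in\mathcal U$ be arbitrary. A fixed finite sequence of replacements of adjacent pairs $(u,u')$ by $(u\wedge u',u\vee u')$, as in bubble sort, sorts every coordinate at every $(\omega,t)$. It produces controls $u^{(1)}\le\dots\le u^{(N)}$ in $\mathcal U$.

Take $\psi$ from Lemma 3.3 for this family. Then $u^{(l)}$ attains the second minimum in (3.10) for $v=u^{(l)}(t)$, so $\mathcal L(\psi,u^{(l)})=J(u^{(l)})$. By submodularity, no replacement increases the sum of the values of $\mathcal L(\psi,\cdot)$. Hence
$$
\frac1N\sum_{l=1}^N\mathcal L(\psi,u^l)\ge\frac1N\sum_{l=1}^NJ(u^{(l)})\ge V.\tag{3.11}
$$

*Step 4: one price for all controls.* Given $u^1,\dots,u^N\in\mathcal U$, consider
$$
\mathcal C=\{a\in\mathbb R^N:\text{ for some }\psi\in\mathbb K,\ a_l\le\mathcal L(\psi,u^l)\text{ for all }l\}.
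$$
By Step 2 and weak compactness, $\mathcal C$ is convex and closed. Suppose that $(V,\dots,V)\notin\mathcal C$. Strict separation gives weights $\theta_l\ge0$, with sum one, such that
$$
\sup_{\psi\in\mathbb K}\sum_l\theta_l\mathcal L(\psi,u^l)<V.
$$
The weights may be taken rational, because the functions $\mathcal L(\cdot,u^l)$ are bounded. Repeating each control a suitable number of times then contradicts (3.11).

Thus the weakly compact sets $\{\psi\in\mathbb K:\mathcal L(\psi,u)\ge V\}$, $u\in\mathcal U$, have the finite intersection property. Let $\psi$ belong to all of them, and select $u^*\in\mathcal U$ minimizing $m^\psi(t,\cdot)-\Pi^\psi(t,\cdot)$ a.e. The multiplier $Q=0$ has $\ell=0$, so (3.2), (3.6) and (3.10) give
$$
-\Psi(0,\varphi^\psi)=\mathcal L(\psi,u^*)\ge V=J(\bar u).
$$
The reverse inequality holds by Theorem 3.1. □

## 4. Stochastic maximum principles

### 4.1. A necessary and sufficient condition

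Assume Hypothesis 3.1. Given $\bar u\in\mathcal U$, write $\bar Y=Y^{\bar u}$, and let $(P,H)$ and $\ell$ be associated with the multiplier
$$
\bar Q(t)=\nabla G(t,\bar Y(t),\bar u(t)).
$$
For $t<T$, the Hamiltonian along this adjoint process is
$$
\mathcal H(t,y,u)=\langle P,A_0y+D_0u+b_0\rangle+\sum_{j=1}^m\langle H_j,A_jy+D_ju+b_j\rangle-G(t,y,u),
$$
and we put $\mathcal H(T,y,u)=-G(T,y,u)$. Since $\Theta=\nabla\mathcal H(t,\bar Y,\bar u)$ for $t<T$, equation (3.4) is now the usual adjoint equation [25, (4.16)].

Let $\mathcal E(t,y,u)$ denote the left-hand side of (1.1). For $t\le T$,
$$
\mathcal E(t,y,u)=\ell(t,u)-\ell(t,\bar u(t))-G(t,y,u)+G(t,\bar Y(t),\bar u(t))+\langle\bar Q(t),y-\bar Y(t)\rangle.\tag{4.1}
$$
We call a price *centred at $\bar u$* if $\varphi\ge0$ and $\varphi(t,s,\bar u(s))=0$ for almost all $(\omega,t,s)$.

**Theorem 4.1.** *Assume Hypothesis 3.1, and let $\bar u\in\mathcal U$.*

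(i) *If there is a price centred at $\bar u$ such that, a.e.,*
$$
\mathcal E(t,y,u)\le\rho(t,y)-\Pi(t,u)\qquad\text{for all }(y,u)\in\mathbb R^{2n}\times\mathbb U,\tag{4.2}
$$
*then $\bar u$ is optimal.*

(ii) *If Hypothesis 3.2 also holds, then $\bar u$ is optimal if and only if such a price exists.*

*Proof.* (i) For a centred price, Lemma 3.1(i) gives $\rho\ge0$ and $\rho(t,\bar Y(t))=0$. Also $\Pi\ge0$, so (3.2) gives $\Pi(t,\bar u(t))=0$ a.e. For the pair $(\bar Q,\varphi)$ we therefore have
$$
\Gamma(t,y,u)-\Gamma(t,\bar Y(t),\bar u(t))=\mathcal E(t,y,u)+\Pi(t,u)-\rho(t,y)\le0.
$$
Thus Theorem 3.1(iii) holds.

(ii) Let $\bar u$ be optimal, and take $\varphi$ from Theorem 3.2. By Theorem 3.1, a.e., $(\bar Y(t),\bar u(t))$ minimizes $G+\rho-\Pi$, and $\rho(t,\bar Y(t))=\int_0^t\varphi(t,s,\bar u(s))\,\mathrm ds$. As $\rho(t,\cdot)$ is convex and $G$ is differentiable in $y$, the first property implies that
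$$
\rho(t,y)\ge\rho(t,\bar Y(t))-\langle\bar Q(t),y-\bar Y(t)\rangle\qquad\text{for all }y.\tag{4.3}
$$
For $s<t$, define the price
$$
\bar\varphi(t,s,u)=\varphi(t,s,u)-\varphi(t,s,\bar u(s))+\langle\bar Q(t),k(t,s)(u-\bar u(s))\rangle.
$$
By (3.3) and (4.3), $\int_0^t\bar\varphi(t,s,w(s))\,\mathrm ds\ge0$ for every $\mathbb U$-valued $w$. Take $w$ equal to a fixed $u\in\mathbb U$ on an arbitrary measurable set of times, and to $\bar u$ elsewhere. This shows that $\bar\varphi(t,s,u)\ge0$ for almost all $s$. Letting $u$ range over a countable dense set and using continuity, we see that $\bar\varphi$ is centred at $\bar u$.

Let $\bar\rho$ and $\bar\Pi$ be associated with $\bar\varphi$. By (3.3),
$$
\bar\rho(t,y)=\rho(t,y)-\rho(t,\bar Y(t))+\langle\bar Q(t),y-\bar Y(t)\rangle.
$$
We claim that, a.e. and for all $u\in\mathbb U$,
$$
\bar\Pi(t,u)=\Pi(t,u)-\Pi(t,\bar u(t))-\ell(t,u)+\ell(t,\bar u(t)).
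$$
By (3.2), (3.5) and Proposition 2.1, the two sides have the same integral along every control in $\mathcal U$. Both vanish along $\bar u$. Using controls which are constant on a set in $\mathcal P$ and equal to $\bar u$ elsewhere, and then continuity in $u$, proves the claim.

Together with (4.1), these formulae yield
$$
\bar\rho-\bar\Pi-\mathcal E=(G+\rho-\Pi)(t,y,u)-(G+\rho-\Pi)(t,\bar Y(t),\bar u(t))\ge0,
$$
which is (4.2) for $\bar\varphi$. □

Taking $y=\bar Y(t)$ in (4.2) gives
$$
\mathcal H(t,\bar Y(t),\bar u(t))-\mathcal H(t,\bar Y(t),u)\ge\Pi(t,u)\ge0,
$$
so (4.2) includes the ordinary maximum condition.

We now check that part (i) contains [25, Theorem 4.2]. There $\mathbb U$ and $g$ are convex, and the Hamiltonian is concave in $(y,u)$ for all values $(p,h)$ of the adjoint variables. Replacing $(p,h)$ by $\pm N(p,h)$, dividing by $N$ and letting $N\to\infty$ shows that the dynamics are affine. Taking $(p,h)=0$ shows that $G$ is convex. Hypotheses 4.1 and 4.2 of [25] then give Assumptions 2.1 and 2.2, and convexity with quadratic growth gives the gradient bound in Hypothesis 3.1.

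Suppose that the ordinary maximum condition holds, so that $\mathcal E(t,\bar Y,\cdot)\le0$. Put $\eta=y-\bar Y$ and $v=u-\bar u$. By concavity of $\mathcal E$, as $\varepsilon\downarrow0$,
$$
0\ge2\mathcal E(t,\bar Y,\bar u+\tfrac12\varepsilon v)\ge\mathcal E(t,\bar Y+\varepsilon\eta,\bar u+\varepsilon v)+\mathcal E(t,\bar Y-\varepsilon\eta,\bar u)\ge\varepsilon\,\mathcal E(t,y,u)+o(\varepsilon).
$$
Thus $\mathcal E\le0$, and (4.2) holds with $\varphi=0$.

Our first application of part (ii) allows costs which are concave in the state.

**Corollary 4.1.** *Assume Hypothesis 3.1 and the following.*

(i) *$A_0=(A,A')$, where the off-diagonal entries of $A$, and all entries of $A'$ and $D_0$, are nonnegative.*

(ii) *For $j\ge1$, $D_j=0$ and $A_j=(C_j,0)$ with $C_j$ diagonal.*

(iii) *$\mathbb U$ is compact and closed under $\vee$ and $\wedge$, the function $G$ is submodular in $u$, and each coordinate of $\nabla G(t,y,u)$, $t\le T$, is nonincreasing in $(y,u)$.*

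*Then Hypothesis 3.2 holds, for every $\delta$ and $T$. Hence Theorems 3.2 and 4.1(ii) apply.*

*Proof.* Fix $s$, and let $A^{\mathrm d}$ be the diagonal part of $A$. The solution of
$$
\mathrm dE=A^{\mathrm d}E\,\mathrm dt+\sum_jC_jE\,\mathrm dB_j,\qquad E(s)=I,
$$
is diagonal, with positive diagonal entries. By variation of constants,
$$
R(t,s)=E(t)\Big\{I+\int_s^tE(\theta)^{-1}\big[(A-A^{\mathrm d})(\theta)R(\theta,s)+A'(\theta)R(\theta-\delta,s)\big]\mathrm d\theta\Big\}.
$$
The Picard iterates for this equation have nonnegative entries. Hence $k\ge0$, so $Y(t,w)$ is nondecreasing in $w$, and (iii) gives (3.7). □

### 4.2. Reformulation of nonlinear problems

Hypothesis 3.2 depends on the choice of control variable. We use this freedom to treat nonlinear equations and, in the scalar case, to remove all sign conditions. Consider
$$
\mathrm dX_i(t)=\{f_i(t,X_i(t),X_i(t-\delta))+u_i(t)\}\,\mathrm dt+\sigma_i(t)\,\mathrm dB(t),\qquad1\le i\le n,\tag{4.4}
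$$
with initial path $x_0$, and minimize
$$
J_0(u)=\mathbb E\Big[\int_0^T\{G_0(t,X(t),X(t-\delta))+\tfrac12|u(t)|^2\}\,\mathrm dt+g_0(X(T))\Big]\tag{4.5}
$$
over all square integrable, progressively measurable $\mathbb R^n$-valued $u$.

**Hypothesis 4.1.** The data $f_i,G_0,\sigma_i$ are progressively measurable and $g_0$ is $\mathcal F(T)$-measurable. The $\sigma_i$, and the values of $f_i,G_0,g_0$ at the origin, are bounded. The functions $f_i,G_0,g_0$ are twice continuously differentiable in the state variables, with all first and second partial derivatives bounded in absolute value by a constant $K\ge1$. The mixed second derivatives of $G_0$ and $g_0$ in two variables belonging to different components $i\ne j$ are nonpositive.

The last requirement is void when $n=1$. Put
$$
c_0=3K(T+1)\mathrm e^{3KT},\qquad c_1=c_0(1+2T\mathrm e^{3KT}),
$$
$$
\mu=\begin{cases}32K&\text{if every }f_i\text{ is affine in the state variables},\\256Kc_1&\text{otherwise}.\end{cases}
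$$
These constants are generous, so that they also serve in Section 5.

Let $X^0$ solve (4.4) with $u=0$, and write $Y^0(t)=(X^0(t),X^0(t-\delta))$. We take as new state and control
$$
Z=X-X^0,\qquad v=\dot Z+\mu Z.
$$
Thus
$$
\mathrm dZ(t)=\{-\mu Z(t)+v(t)\}\,\mathrm dt,\qquad Z=0\text{ on }[-\delta,0].\tag{4.6}
$$
The original control is $u(t)=\hat u(t,Z(t),Z(t-\delta),v(t))$, where, for $y=(z,z')$,
$$
\hat u(t,y,v)=v-\mu z-f(t,Y^0(t)+y)+f(t,Y^0(t)).
$$
The *reformulated problem* has dynamics (4.6), control set $\mathbb U=[-\mu c_1,\mu c_1]^n$ and costs
$$
\begin{aligned}
G(t,y,v)={}&G_0(t,Y^0(t)+y)+\tfrac12|\hat u(t,y,v)|^2\\
&+\tfrac34\mu\langle z,v-\mu z\rangle+\tfrac12K\{\mathbf 1_{[0,T-\delta]}(t)|z|^2-|z'|^2\},\\
g(z)={}&g_0(X^0(T)+z)-\tfrac38\mu|z|^2.
\end{aligned}\tag{4.7}
$$

**Theorem 4.2.** *Assume Hypothesis 4.1 and one of the following.*

(a) *$\mu\delta\le\log2$.*

(b) *The $f_i$ do not depend on the delayed state, and $\partial^2G_0(t,x,x')/\partial x_i\partial x_i'\le0$ for every $i$.*

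*Then the reformulated problem satisfies Assumptions 2.1 and 2.2 and Hypotheses 3.1 and 3.2. The infimum of $J_0$ is attained and equals $-\min\Psi$, where $\Psi$ is the dual function of the reformulated problem. A control $\bar u$ minimizes $J_0$ if and only if the corresponding $\bar v$ is $\mathbb U$-valued, up to a null set, and satisfies (4.2) for the reformulated problem with some price centred at $\bar v$.*

*Proof.* We first compare the two problems. By Gronwall's inequality, two controls $u,u'$ give states with
$$
\sup_t|X_i(t)-X_i'(t)|\le\mathrm e^{3KT}\int_0^T|u_i-u_i'|\,\mathrm dt.
$$
Their state costs therefore differ pathwise by at most $c_0\sum_i\int_0^T|u_i-u_i'|\,\mathrm dt$. Let $u'$ be the coordinatewise truncation of $u$ to $[-c_0,c_0]$. Since
$$
\tfrac12u_i^2-\tfrac12(u_i')^2=c_0|u_i-u_i'|+\tfrac12|u_i-u_i'|^2,
$$
we obtain
$$
J_0(u')\le J_0(u)-\tfrac12\mathbb E\int_0^T|u-u'|^2\,\mathrm dt.
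$$
Thus the restriction $|u_i|\le c_0$ changes neither the infimum nor the minimizers. Under it, $|Z_i|\le c_0T\mathrm e^{3KT}$, and so
$$
|v_i|\le c_0+(3K+\mu)c_0T\mathrm e^{3KT}\le\mu c_1.
$$
Conversely, every $v\in\mathcal U$ gives, through $\hat u$, a bounded control $u$ whose state is $X^0+Z$. The terms added in (4.7) cancel along (4.6), because
$$
\int_0^T\langle Z,v-\mu Z\rangle\,\mathrm dt=\tfrac12|Z(T)|^2,\qquad\int_0^T|Z(t-\delta)|^2\,\mathrm dt=\int_0^{T-\delta}|Z(t)|^2\,\mathrm dt.
$$
Hence $J(v)=J_0(u)$. The two problems have the same value, and their minimizers correspond.

Assumptions 2.1 and 2.2 and Hypothesis 3.1 follow directly from Hypothesis 4.1. Also, $G$ is modular in $v$. It remains to verify (3.7), with $M=\mu c_1$.

For (4.6), with $e_i$ the $i$th unit vector,
$$
k_i(t,s)=\mathrm e^{-\mu(t-s)}\big(e_i,\ \mathrm e^{\mu\delta}\mathbf 1_{\{s\le t-\delta\}}e_i\big).
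$$
If $w\in\mathbb W$, all coordinates of $y=Y(t,w)$ are bounded by $c_1$. At such points $|\hat u_i(t,y,v)|\le3\mu c_1$ for $v\in\mathbb U$.

Let $\zeta=(e_i,\varepsilon e_i)$ and $\zeta'=(e_j,\varepsilon'e_j)$, where $\varepsilon,\varepsilon'\in\{0,\mathrm e^{\mu\delta}\}$, and let $\partial_\zeta$ denote the directional derivative in $y$. Differentiating along the segment from $(w,v)$ to $(w',v')$ shows that (3.7) follows if, at these points,
$$
\partial_{v_j}\partial_\zeta G\le0\qquad\text{and}\qquad\partial_{\zeta'}\partial_\zeta G\le0.\tag{4.8}
$$

For $i\ne j$, the first derivative in (4.8) vanishes. The second involves only $G_0$ or $g_0$, and is nonpositive by Hypothesis 4.1.

For $i=j$ and $t=T$, the first derivative vanishes and the second is at most $K-\frac34\mu<0$.

For $i=j$ and $t<T$,
$$
\begin{aligned}
\partial_{v_i}\partial_\zeta G={}&-\tfrac14\mu-\partial_\zeta f_i,\\
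\partial_{\zeta'}\partial_\zeta G={}&\big\{\partial_{\zeta'}\partial_\zeta G_0+K(\mathbf 1_{[0,T-\delta]}(t)-\varepsilon\varepsilon')\big\}\\
&+(\mu+\partial_\zeta f_i)(\mu+\partial_{\zeta'}f_i)-\hat u_i\,\partial_{\zeta'}\partial_\zeta f_i-\tfrac32\mu^2.
\end{aligned}
$$
In case (a), $\varepsilon,\varepsilon'\le2$. Hence the term in braces is at most $17K$, and
$$
|\partial_\zeta f_i|,\ |\partial_{\zeta'}f_i|\le4K\le\tfrac18\mu,\qquad|\partial_{\zeta'}\partial_\zeta f_i|\le16K.
$$
In case (b), these bounds on $f_i$ hold for every $\delta$. The term in braces is then at most $(K+K\varepsilon\varepsilon')+K(1-\varepsilon\varepsilon')=2K$.

In both cases $\partial_{v_i}\partial_\zeta G\le-\frac18\mu$. Since $(\frac98)^2-\frac32=-\frac{15}{64}$, we also have
$$
\partial_{\zeta'}\partial_\zeta G\le17K+48Kc_1\mu-\tfrac{15}{64}\mu^2,
$$
where the middle term is absent if $f_i$ is affine. In the affine case, the right-hand side is at most $17K-240K^2<0$. Otherwise it equals $17K-\frac3{64}\mu^2<0$.

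This proves (4.8). Theorems 3.2 and 4.1 give the remaining assertions. □

**Example 4.1.** The ordinary maximum condition is not sufficient in this class. Take $n=1$, $f=G_0=\sigma=0$, $x_0=0$ and $g_0(x)=K\cos x$, with $KT>1$. The zero control has zero adjoint process and maximizes the Hamiltonian of (4.4)–(4.5). However, a small constant control $\varepsilon\ne0$ costs
$$
\tfrac12T\varepsilon^2+K\cos(T\varepsilon)<K=J_0(0).
$$
Moreover, the conjugate of $g_0$ is finite only at zero, so the dual formula of [25] gives only the bound $-K<\inf J_0$. By Theorem 4.2(b), the dual with prices gives the exact value.

### 4.3. The role of the order condition

Hypothesis 3.2 cannot simply be omitted. For the following class of problems it is, up to the choice of orientation of the control, the exact condition for a zero gap.

**Proposition 4.1.** *Let $r=1$ and $\mathbb U=[-1,1]$. Suppose that $A_0$ and $D_0$ are deterministic, and that $x_0$ and all other coefficients in (2.1) vanish. Let $g=0$ and $G(t,y,u)=-\langle e(t),y\rangle^2$ for $t<T$, where $e$ is deterministic, bounded and measurable. Then the duality gap is zero if and only if Hypothesis 3.2 holds after $D_0$ is multiplied by some measurable function $\varepsilon\colon[0,T]\to\{-1,1\}$.*

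*Proof.* The substitution $u\mapsto\varepsilon u$, made in both controls and prices, changes neither infimum. Sufficiency therefore follows from Theorem 3.2.

For necessity, put $e(T)=0$ and
$$
\theta(t,s)=\langle e(t),k(t,s)\rangle,\qquad a(t)=\int_0^t|\theta(t,s)|\,\mathrm ds.
$$
Let $w_t(s)$ be the sign of $\theta(t,s)$, with sign $1$ at zero. For any $(Q,\varphi)$, bound $\sup\Gamma(t,\cdot,\cdot)$ below by the average of the values of $\Gamma$ at $(Y(t,w_t),1)$ and $(Y(t,-w_t),-1)$. The linear terms cancel, and (3.3) gives
$$
\sup\Gamma(t,\cdot,\cdot)\ge a(t)^2+\frac12\sum_{u=\pm1}\Big\{\Pi(t,u)-\int_0^t\varphi(t,s,u)\,\mathrm ds\Big\}.
$$
By (3.2), $\Psi(Q,\varphi)\ge\int_0^Ta(t)^2\,\mathrm dt$. On the other hand,
$$
J(u)=-\mathbb E\int_0^T\Big(\int_0^t\theta(t,s)u(s)\,\mathrm ds\Big)^2\mathrm dt\ge-\int_0^Ta(t)^2\,\mathrm dt.
$$
On deterministic controls, $J$ is weakly continuous on a weakly compact set, so it has a minimizer $\bar u$. This minimizer is optimal in $\mathcal U$, by pathwise comparison.

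If the gap is zero, the last inequality is an equality for $\bar u$. Let $\varepsilon$ be the sign of $\bar u$. For almost every $t$, the function $\theta(t,\cdot)\varepsilon(\cdot)$ is then either nonnegative almost everywhere on $[0,t]$, or nonpositive almost everywhere there. After $D_0$ is multiplied by $\varepsilon$, the marginal cost in (3.7) is
$$
-2\theta(t,s)\varepsilon(s)\int_0^t\theta(t,s')\varepsilon(s')w(s')\,\mathrm ds',
$$
which is nonincreasing in $w$. □

**Example 4.2.** Take $\mathrm dX=u\,\mathrm dt$, $x_0=0$, $|u|\le1$, $g=0$ and the running cost $-\{X(t)-cX(t-\delta)\}^2$. Then $\theta(t,s)=1-c\mathbf 1_{\{s\le t-\delta\}}$. If $c\le1$, the gap is zero. If $c>1$, a suitable $\varepsilon$ would have to be constant on $(0,t-\delta)$ and take the opposite value on $(t-\delta,t)$, for almost every $t\in(\delta,T)$. This is impossible, so the gap is positive, and no optimal control satisfies (4.2) with a centred price.

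## 5. Problems with exponential moving average delay

Let $\lambda\in\mathbb R$, and allow the dynamics and costs, including the terminal cost, to depend also on
$$
X^a(t)=\int_{-\delta}^0\mathrm e^{\lambda s}X(t+s)\,\mathrm ds.
$$
As in [25, Section 5], we adjoin $X^a$ to the state by means of
$$
\mathrm dX^a(t)=\{X(t)-\lambda X^a(t)-\mathrm e^{-\lambda\delta}X(t-\delta)\}\,\mathrm dt.\tag{5.1}
$$
No coefficient depends on $X^a(t-\delta)$, so we may extend $X^a$ as a constant to $[-\delta,0]$. If the equation for $X$ is affine, the equation for $(X,X^a)$ has the form (2.1).

**Theorem 5.1.** (i) *Theorems 3.1, 3.2 and 4.1 hold for affine problems with both delays, with their assumptions and hypotheses imposed on the system for $(X,X^a)$.*

(ii) *Corollary 4.1 remains valid if the drift contains a further term $A''(t)X^a(t)$, with $A''$ bounded, progressively measurable and nonnegative, and if its conditions on the costs include the variable $X^a$.*

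(iii) *Let $f_i$ in (4.4) depend also on $X_i^a$, and let $G_0$ and $g_0$ in (4.5) depend also on $X^a$. Assume Hypothesis 4.1, with $X_i^a$ counted as a variable of component $i$. If $(\mu+|\lambda|)\delta\le\log2$, then the conclusions of Theorem 4.2 hold, with $Z^a$ adjoined to the state of the reformulated problem.*

*Proof.* Part (i) follows from (5.1).

For the other parts, note that the control does not enter (5.1). The response of $X^a$ to an impulse in the control is therefore the moving average of the response of $X$.

In (ii), the integral equation in the proof of Corollary 4.1 acquires one more memory term with nonnegative coefficients. The responses of $X$ and $X^a$ remain nonnegative, and (3.7) follows as before.

In (iii), we have $\mathrm e^{\mu\delta}\le2$ and, since $\mu\ge32$, also $\delta\mathrm e^{(\mu+|\lambda|)\delta}\le1$. In particular, the moving average of a scalar path is bounded by its supremum norm. Thus $f_i$ has Lipschitz constant at most $3K$ in that norm, and all the estimates involving $c_0$ and $c_1$ in the proof of Theorem 4.2 still hold.

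The components of $k_i(t,s)$ in the variables $(z,z',z^a)$ are
$$
\mathrm e^{-\mu(t-s)}(e_i,\varepsilon e_i,\varepsilon_ae_i),\qquad0\le\varepsilon\le2,\quad0\le\varepsilon_a\le\delta\mathrm e^{(\mu+|\lambda|)\delta}\le1.
$$
Since $1+\varepsilon+\varepsilon_a\le4$, first and second derivatives of the data in the directions $(e_i,\varepsilon e_i,\varepsilon_ae_i)$ are bounded by $4K$ and $16K$, respectively. These are the bounds used to prove (4.8) for $i=j$ and $t<T$. At $t=T$, the second derivative is at most $4K-\frac34\mu<0$. The case $i\ne j$ is unchanged, because the directions have nonnegative entries. Hence (4.8) holds, and the result follows. □

When $Q=\bar Q$, the two blocks of (3.4) for $(X,X^a)$ are the adjoint equations [25, (5.6) and (5.7)]. The argument following Theorem 4.1 therefore recovers [25, Theorem 5.3] from the choice $\varphi=0$.

## References

[1] Aumann, R. J. (1965). Integrals of set-valued functions. *J. Math. Anal. Appl.* **12,** 1–12.

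[2] Bach, F. (2019). Submodular functions: from discrete to continuous domains. *Math. Program.* **175,** 419–459.

[3] Bank, P. and de Feo, F. (2026). Duality methods in stochastic optimal control. Preprint, arXiv:2602.17823.

[4] Bismut, J.-M. (1973). Conjugate convex functions in optimal stochastic control. *J. Math. Anal. Appl.* **44,** 384–404.

[5] Bouchitté, G. and Fragalà, I. (2018). A duality theory for non-convex problems in the calculus of variations. *Arch. Rational Mech. Anal.* **229,** 361–415.

[6] Chen, L. and Wu, Z. (2010). Maximum principle for the stochastic optimal control problem with delay and application. *Automatica* **46,** 1074–1080.

[7] Cheng, G. (2026). Stochastic maximum principle for optimal control of infinitely delayed systems of functional type in infinite dimensions. Preprint, arXiv:2605.24650.

[8] Davis, M. H. A. and Burstein, G. (1992). A deterministic approach to stochastic optimal control with application to anticipative control. *Stoch. Stoch. Reports* **40,** 203–256.

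[9] Dianetti, J., Ferrari, G., Fischer, M. and Nendel, M. (2021). Submodular mean field games: existence and approximation of solutions. *Ann. Appl. Prob.* **31,** 2538–2566.

[10] Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, pp. 69–87.

[11] Fleming, W. H. and Vermes, D. (1989). Convex duality approach to the optimal control of diffusions. *SIAM J. Control Optimization* **27,** 1136–1155.

[12] Gagliardo, E. (1965). On integral transformations with positive kernel. *Proc. Amer. Math. Soc.* **16,** 429–434.

[13] Guo, I. and Loeper, G. (2021). Path dependent optimal transport and model calibration on exotic derivatives. *Ann. Appl. Prob.* **31,** 1232–1263.

[14] Hamadène, S. and Lepeltier, J.-P. (1995). Backward equations, stochastic control and zero-sum stochastic differential games. *Stoch. Stoch. Reports* **54,** 221–231.

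[15] Liu, G. and Wang, M. (2026). Maximum principle for stochastic delay evolution equations with jumps. Preprint, arXiv:2612.01344.

[16] Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, Berlin, pp. 235–257.

[17] Meng, W., Shi, J., Wang, T. and Zhang, J.-F. (2025). A general maximum principle for optimal control of stochastic differential delay systems. *SIAM J. Control Optimization* **63,** 175–205.

[18] Øksendal, B., Sulem, A. and Zhang, T. (2011). Optimal control of stochastic delay equations and time-advanced backward stochastic differential equations. *Adv. Appl. Prob.* **43,** 572–596.

[19] Peng, S. and Yang, Z. (2009). Anticipated backward stochastic differential equations. *Ann. Prob.* **37,** 877–902.

[20] Rockafellar, R. T. (1970). Conjugate convex functions in optimal control and the calculus of variations. *J. Math. Anal. Appl.* **32,** 174–222.

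[21] Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer, Berlin.

[22] Smith, H. L. and Thieme, H. R. (1990). Monotone semiflows in scalar non-quasi-monotone functional differential equations. *J. Math. Anal. Appl.* **150,** 289–306.

[23] Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operat. Res.* **26,** 305–321.

[24] Tsoutsinos, G. I. and Vinter, R. B. (1995). Duality theorems for convex problems with time delay. *J. Optimization Theory Appl.* **87,** 167–195.

[25] Wang, Z., Hodge, D. J. and Le, H. (2017). Conjugate duality in stochastic controls with delay. *Adv. Appl. Prob.* **49,** 1011–1036.
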